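# A TIGHT AMORTIZED BOUND ON THE UPDATES NEEDED TO FOLLOW A SEQUENCE OF WEIGHTED CENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how often the components of an approximate weighted center must be updated when its target moves. Consider a linear complementarity problem with an $n\times n$ positive semi-definite matrix and an interior feasible point, and let the target change in $[1,4]^n$, one component at a time. For a constant accuracy, $O(\log^2 n)$ amortized updates per change suffice, whereas the classical analysis gives $O(\sqrt n)$. The new bound is tight. It follows from a weighted inequality which holds for every sequence of targets and also for nonlinear monotone problems. As a consequence, rates within a constant factor $\rho>1$ of proportional fairness can be maintained over any compact, convex, down-closed set with $O(1+(\log n/\log\rho)^2)$ amortized rate changes per arrival or departure, when at most $n$ equally weighted agents are present. This is also tight. For the linear problem above, we maintain the center to a fixed accuracy in $O(n^{1.8})$ amortized arithmetic operations per change, after one matrix inversion.

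## 1. Introduction

This paper asks how many updates are needed to follow a sequence of targets which is chosen by someone else. Let $M$ be an $n\times n$ positive semi-definite matrix, not necessarily symmetric, and let $b\in R^n$. For a *target* $v>0$, the *weighted center* is the solution $(x(v),y(v))$ of

$$y=Mx+b,\qquad Xy=v,\qquad (x,y)>0,$$

where $X=\mathrm{diag}(x)$. If some $(x,y)>0$ satisfies $y=Mx+b$, then every positive target has exactly one center (Kojima, Megiddo, Noma, and Yoshise [10]).

Since Karmarkar [8], interior point algorithms have saved work by storing an approximation $(\bar x,\bar y)$ of the current point and correcting a component only when it has become inaccurate. Each correction is a rank one update of the Newton matrix. Kojima, Mizuno, and Yoshise [11] applied this technique along the central path of the complementarity problem. Mizuno [15] applied it to any sequence of targets whose steps are short and whose least component decreases slowly. He proved that $O(\sqrt n)$ updates per step suffice on average.

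Cohen, Lee, and Song [3] and van den Brand [2] later made the updates cheaper by processing them in batches; see [20] for recent progress on solving a single linear program. The update counts in [2, 3, 8, 11, 15] rest on a Euclidean bound for each single step. Such a bound cannot give less than $\sqrt n$, because all $n$ components may drift by $1/\sqrt n$ per step. We show that this drift cannot persist when targets of comparable size change one component at a time. The correct number of updates is then $\Theta(\log^2n)$.

The same question arises in resource allocation. Proportionally fair rates (Kelly [9]) form a weighted center. An arrival or departure changes one component of the target, and an update disrupts an agent. Friedman, Psomas, and Vardi [4, 5] studied fair division with few disruptions, for equal shares of a resource and for dominant resource fairness. Im, Moseley, Munagala, and Pruhs [7] treated weighted shares and monotone policies, with an extension to several resources in which the fair allocation is computed resource by resource. For one resource and equal weights, a constant fairness ratio needs only a constant number of disruptions per event.

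We know of no earlier polylogarithmic bound for general constraints, where one arrival can raise some rates and lower others. We find the optimal trade-off for this case. In particular, with $B$ amortized disruptions per event, where $B$ is a large constant, the best ratio for equally weighted agents is $n^{\Theta(1/\sqrt B)}$.

Several of our tools are known. Lemma 5 is a weighted form of a standard comparison of two centers; compare the divergence used by Permenter [17]. Lemma 6 uses the dyadic argument of Rademacher [18] and Menshov [14], in the variational form found in Lewko and Lewko [13]. Dyadic update schedules appear in Lee and Vempala [12]. Our lower bounds are modeled on Menshov's example for orthogonal series.

Section 2 gives the algorithm and states the bounds on the number of updates. Sections 3, 4, and 5 prove them. Section 6 bounds the number of arithmetic operations.

## 2. The algorithm

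Let $\mathcal V$ be a convex set of nonnegative vectors of some finite dimension. A *monotone family* assigns to each $v\in\mathcal V$ a pair $(x(v),y(v))\ge0$ such that

$$X(v)y(v)=v,\qquad (x(v)-x(v'))^t(y(v)-y(v'))\ge0\quad\text{for all } v,v'\in\mathcal V. \tag{1}$$

The centers of Section 1 form a monotone family on the positive orthant.

Here is a second example. Let $K$ be a compact convex set of nonnegative vectors which contains a positive vector. Assume that $K$ is *down-closed*, that is, $0\le z\le x\in K$ implies $z\in K$. For $v\ge0$, let $x(v)$ maximize $\sum_{v_i>0}v_i\ln x_i$ over $K$. The components with $v_i>0$ are unique and positive, and are called the *proportionally fair rates*. Put $y_i(v)=v_i/x_i(v)$ if $v_i>0$, and $y_i(v)=0$ otherwise. Optimality gives $y(v)^t(z-x(v))\le0$ for all $z\in K$, and (1) follows.

An index $i$ is *active* at $v$ if $v_i>0$. If $i$ is active at both $v$ and $v'$, we define

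$$d_i(v,v')=\max\left\{\left|\ln\frac{x_i(v)}{x_i(v')}\right|,\ \left|\ln\frac{y_i(v)}{y_i(v')}\right|\right\}.$$

Targets $v^0,v^1,\dots,v^m\in\mathcal V$ are revealed one after another. Throughout, $n\ge4$ is an upper bound on the number of active indices of each target.

**Update rule.** Fix a tolerance $\delta>0$. For each $i$, store $(\bar x_i,\bar y_i)=(x_i(v^s),y_i(v^s))$, where $s$ is the last time at which $i$ was updated, and $s=0$ initially. At time $k$, update $i$ if it is active at exactly one of $v^s$ and $v^k$, or if it is active at both and $d_i(v^s,v^k)>\delta$. Let $I^k$ be the set of indices updated at time $k$.

For targets in $[1,4]^n$ and small $\delta$, this is the rule of [15] up to constant factors in the tolerance.

**Theorem 1.** *For every monotone family, every sequence of targets, and every $\delta\ge1/n$,*

$$\sum_{k=1}^m\sum_{i\in I^k}v_i^k\ \le\ C\left(1+\frac{\log^2n}{\delta^2}\right)\sum_{k=1}^m\|v^k-v^{k-1}\|_1,$$

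*where $C$ is an absolute constant.*

The theorem restricts neither the step lengths nor the ratios between target components. The weights on the left are needed, since one very heavy agent who enters and leaves repeatedly can disturb all the others each time.

We call a sequence *elementary* if all target components lie in $\{0\}\cup[1,4]$ and consecutive targets differ in at most one component. In the second example, we call $z\in K$ *$\rho$-fair* if $z_i\ge x_i(v)/\rho$ for active $i$ and $z_i=0$ for the others.

**Corollary 2.** *(a) For an elementary sequence and $\delta\ge1/n$, we have $\sum_k|I^k|=O(m(1+\delta^{-2}\log^2n))$.*

*(b) Let $\ln\rho\ge2/n$. Suppose that agents of weight 1 arrive and depart one at a time, and that at most $n$ are present. Then a $\rho$-fair allocation can be maintained online with $O(1+(\ln n/\ln\rho)^2)$ amortized rate changes per event.*

**Proof:** In (a), we have $\|v^k-v^{k-1}\|_1\le4$, and all members of $I^k$ except at most one have $v_i^k\ge1$. In (b), take $\delta=\frac12\ln\rho$ and give each active agent the rate $z_i=e^{-\delta}\bar x_i$. Then $x_i(v)/\rho\le z_i\le x_i(v)$, so $z\in K$. A rate changes only at an update. ∎

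Both bounds are optimal, even if the whole sequence is known in advance.

**Theorem 3.** *Let $n$ be sufficiently large.*

*(a) Let $n^{-1/3}\le\delta\le1$. There are a positive semi-definite $M$ of order $n$, a vector $b$, and arbitrarily long elementary sequences in $[1,4]^n$ with the following property. Any vectors $\bar x^k>0$ with $|\ln(\bar x_i^k/x_i(v^k))|\le\delta$ for all $i,k$ undergo $\Omega(m\delta^{-2}\log^2n)$ changes of components.*

*(b) Let $\ln\rho\ge n^{-1/3}$. There are a down-closed polytope $K$ and a sequence of at most $n$ arrivals of weight 1, starting with no agent, on which any $\rho$-fair allocations undergo $\Omega(n(1+(\ln n/\ln\rho)^2))$ rate changes.*

The amortization can be removed at a small cost.

**Theorem 4.** *For every monotone family and $\delta>0$, there is a deterministic online rule for elementary sequences which keeps the stored pair of every active index within a factor $e^{\delta}$ of its current value and makes $O(1+\delta^{-2}\log^2n\log\log n)$ updates at each step.*

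So far the centers have been regarded as given. We now show how to compute them for the linear problem. Fix $\beta\in(0,0.01]$, and let $\delta\le0.01$. Suppose that we know a feasible $(x^0,y^0)>0$ with $v^0=X_0y^0$, and that the sequence is elementary and lies in $[1,4]^n$. By splitting each change into $\lceil3/\beta\rceil$ equal parts, we may assume that $\|v^{k+1}-v^k\|\le\beta$.

**Step 1:** Set $k=0$ and $(\bar x,\bar y)=(x^0,y^0)$.

**Step 2:** Let $I^k$ be the set of $i$ with $|\ln(x_i^k/\bar x_i)|>\delta$ or $|\ln(y_i^k/\bar y_i)|>\delta$. Reset $(\bar x_i,\bar y_i)=(x_i^k,y_i^k)$ for $i\in I^k$.

**Step 3:** Receive $v^{k+1}$. Put $J^k=I^k\cup\{i:v_i^{k+1}\ne v_i^k\}$ and $g^k=v^{k+1}-X_ky^k$.

**Step 4:** If the part of $g^k$ outside $J^k$ has norm at most $\beta/2$, obtain $r^k$ from $g^k$ by replacing that part with zero (a *partial step*). Otherwise put $r^k=g^k$ (a *full step*).

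**Step 5:** Solve

$$\Delta y=M\Delta x,\qquad \bar Y\Delta x+\bar X\Delta y=r^k. \tag{2}$$

Put $(x^{k+1},y^{k+1})=(x^k+\Delta x,\,y^k+\Delta y)$, replace $k$ by $k+1$, and return to Step 2.

A full step is the approximate Newton step of [15]. Section 6 shows that full steps are rare when $\delta$ is small.

## 3. Proof of Theorem 1

Let $H(v,v')=\|\sqrt v-\sqrt{v'}\|$, where square roots are taken componentwise. Note that $H(v,v')^2\le\|v-v'\|_1$.

**Lemma 5.** *In a monotone family,*

$$\sum_{i:\,v_iv_i'>0}\sqrt{v_iv_i'}\;d_i(v,v')^2\le4H(v,v')^2.$$

**Proof:** Let $(x,y)$ and $(x',y')$ be the two pairs. By (1),

$$\sum_i\left(x_iy_i'+x_i'y_i-2\sqrt{v_iv_i'}\right)\le\sum_i\left(v_i+v_i'-2\sqrt{v_iv_i'}\right)=H(v,v')^2.$$

All terms of both sums are nonnegative. If $v_iv_i'>0$, put $\xi_i=\ln(x_i/x_i')$ and $\zeta_i=\ln(y_i/y_i')$. The $i$-th terms of the two sums are then

$$2\sqrt{v_iv_i'}\left(\cosh\frac{\xi_i-\zeta_i}2-1\right)\quad\text{and}\quad 2\sqrt{v_iv_i'}\left(\cosh\frac{\xi_i+\zeta_i}2-1\right).$$

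Add the two sums and use $2(\cosh z-1)\ge z^2$. This gives $\sum\sqrt{v_iv_i'}(\xi_i^2+\zeta_i^2)\le4H(v,v')^2$. ∎

Consider any targets $u^0,\dots,u^q\in\mathcal V$. A *$\theta$-jump* is a triple $(i,s,t)$ with $s<t$ such that $i$ is active at $u^s,\dots,u^t$ and $d_i(u^s,u^t)\ge\theta$. Its *length* is $t-s$, and its *weight* is $\min_{s\le k\le t}u_i^k$. A set of jumps is *disjoint* if the intervals $[s,t]$ belonging to the same index have disjoint interiors.

**Lemma 6.** *Let $Q\ge1$, and suppose that $H(u^s,u^t)^2\le\lambda(t-s)$ whenever $0<t-s\le Q$. Then a disjoint set of $\theta$-jumps of length at most $Q$ has total weight at most $8(1+\log_2Q)^2\lambda q/\theta^2$.*

**Proof:** Put $\ell=1+\lfloor\log_2Q\rfloor$. The interval of a jump splits into dyadic intervals $[a2^j,(a+1)2^j]$ with $0\le j<\ell$, at most two for each $j$. If the jump has index $i$ and weight $w$, the triangle and Cauchy–Schwarz inequalities give

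$$w\theta^2\le2\ell\sum_{[s,t]}\sqrt{u_i^su_i^t}\;d_i(u^s,u^t)^2,$$

where the sum runs over these dyadic intervals.

Now sum over the jumps. By disjointness, each pair of an index and a dyadic interval occurs at most once. By Lemma 5, an interval of length $2^j$ contributes at most $4\lambda2^j$ over all indices. Thus each value of $j$ contributes at most $4\lambda q$, and the total is at most $2\ell\cdot\ell\cdot4\lambda q$. ∎

We record a consequence for later use. Suppose that the hypothesis holds for $Q=n$ and that each $u^k$ has at most $n$ active indices. Each step then lies in at most $n$ jumps of a disjoint set, so at most $q$ of these jumps are longer than $n$. Hence a disjoint set of $\theta$-jumps of weight at least $1/2$ has size

$$O\left(q\,(1+\lambda\theta^{-2}\log^2n)\right). \tag{3}$$

We now prove Theorem 1. Put $\Lambda=\sum_k\|v^k-v^{k-1}\|_1$. Consider an update of $i$ at time $k$ which replaces the pair stored at time $s$, and let $w=\min_{s\le j\le k}v_i^j$. Then

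$$v_i^k\le w+\sum_{j=s+1}^k|v_i^j-v_i^{j-1}|.$$

Over all updates, the last terms add up to at most $\Lambda$. The updates with $w>0$ give a disjoint set of $\delta$-jumps, so it remains to bound the total weight of these jumps. We group them by weight and measure time by a separate clock for each group.

Let $R=1536n^3$, and let $W$ range over all integer powers of $R$. The *class $W$* consists of the jumps with $W\le w<RW$. Interpolate the targets linearly to a path $v(t)\in\mathcal V$, $0\le t\le m$. Define

$$\gamma_W(z)=\begin{cases}0&\text{if } z<W/R,\\ \min\{1,\ R\sqrt{W/z}\}&\text{if } z\ge W/R,\end{cases}\qquad \sigma_W(t)=\int_0^t\sum_j\gamma_W(v_j(\tau))\,|\dot v_j(\tau)|\,d\tau .$$

For a given $z>0$, at most four classes have $\gamma_W(z)=1$. The other nonzero values form a geometric series with sum less than 2. Therefore

$$\sum_W\sigma_W(m)\le6\Lambda. \tag{4}$$

Fix $W$, write $\sigma=\sigma_W$, and put $\mu=4nW/R$.

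**Lemma 7.** *If $s<t$ and $\sigma(t)-\sigma(s)\le R^2W$, then $H(v(s),v(t))^2\le3(\mu+\sigma(t)-\sigma(s))$.*

**Proof:** Cut the interval between $v_j(s)$ and $v_j(t)$ at $W/R$ and $R^2W$. Let $A_j$ and $A_j'$ be the integrals of $\gamma_W$ over the middle and upper parts. Then $\sum_j(A_j+A_j')\le\sigma(t)-\sigma(s)$.

On the three parts, the square root varies by at most $\sqrt{W/R}$, $\sqrt{A_j}$, and $A_j'/(2R\sqrt W)$, respectively. The last number is at most $\sqrt{A_j'}$, because $A_j'\le R^2W$. Thus

$$\left(\sqrt{v_j(s)}-\sqrt{v_j(t)}\right)^2\le3\left(W/R+A_j+A_j'\right).$$

At most $4n$ indices are active at $v(s)$ or $v(t)$. Summing over them proves the lemma. ∎

Call a jump $(i,s,k)$ of class $W$ *long* if $\sigma(k)-\sigma(s)>R^2W$. Each step lies in at most $n$ jumps, so there are at most $n\sigma(m)/(R^2W)$ long jumps. Their total weight is at most $n\sigma(m)/R\le\sigma(m)$.

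For the other jumps of the class, put $q=\lfloor\sigma(m)/\mu\rfloor$ and $Q=R^2W/\mu=R^3/(4n)$. For $a=0,\dots,q$, let $t_a$ be the first time at which $\sigma=a\mu$, and put $u^a=v(t_a)$. Lemma 7 gives

$$H(u^a,u^c)^2\le6\mu(c-a)\qquad\text{for } 0<c-a\le Q.$$

Let $(i,s,k)$ be a jump of class $W$ which is not long. Suppose that two times $t,t'\in[s,k]$ have clock values differing by at most $\mu$. Then Lemmas 5 and 7 give

$$d_i(v(t),v(t'))^2\le\frac{24\mu}W=\frac1{16n^2}\le\frac{\delta^2}{16}. \tag{5}$$

In particular, $\sigma(k)-\sigma(s)>\mu$. Let $a$ be the least integer with $a\mu>\sigma(s)$, and let $c$ be the greatest integer with $c\mu\le\sigma(k)$. Then $s<t_a\le t_c\le k$ and $c-a\le Q$. Applying (5) at both ends yields $d_i(u^a,u^c)\ge\delta/2$.

So $(i,a,c)$ is a $\delta/2$-jump of $u^0,\dots,u^q$, and its weight is at least that of $(i,s,k)$. These new jumps are disjoint. By Lemma 6, their total weight is at most

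$$192(1+\log_2Q)^2\mu q/\delta^2=O(\delta^{-2}\log^2n)\,\sigma(m).$$

We add the long jumps and sum over $W$ by (4). This proves Theorem 1. ∎

## 4. Proof of Theorem 3

Both constructions move a peak through a group of indices, which we call *observers*. Let $P=\lceil n^{1/4}\rceil$. Let $h$ be the function on the integers with period $2P$ and

$$h(t)=h(1-t)=t\qquad(t=1,\dots,P).$$

Put $f(t)=h(t)^{-\eta}$. There are $N$ observers of each type $t=1,\dots,2P$. At stage $k$, an observer of type $t$ will have $x_i=f(k-t)$. The parameters $\eta>0$ and $N$ are chosen separately in the two parts.

**Part (a).** Put $\eta=3\delta/\ln P$ and $N=\lfloor1/(1700\eta^2)\rfloor$. For large $n$, we have $\eta\le1$, $N=\Theta(\delta^{-2}\log^2n)$, and $2P(N+1)\le n$.

Besides the observers, we use $2P$ *drivers*, which are listed first. At stage $k=0,\dots,2P$, the drivers $j\le k$ have $x_j=y_j=2$, and the other drivers have $x_j=y_j=1$. An observer of type $t$ has $x_i=f(k-t)$ and $y_i=1/f(k-t)$. Call this point $(x^k,y^k)$. From one stage to the next, one product $x_jy_j$ changes from 1 to 4, and all others are unchanged.

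Let $F$ and $G$ be the matrices whose $k$-th columns are the observer parts of $x^k-x^{k-1}$ and $y^k-y^{k-1}$. Define

$$M=\begin{pmatrix}I+G^tF&-G^t\\ G&0\end{pmatrix},\qquad b=y^0-Mx^0.$$

Then $M\binom IF=\binom IG$, so $y^k=Mx^k+b$ for every $k$. The matrix $M$ is positive semi-definite if $\|F\|\|G\|\le1$.

To check this, we use a classical estimate. If $a_1\ge a_2\ge\dots\ge0$ and $ta_t\le A$, then every partial sum of $\sum a_t\sin t\phi$ has absolute value at most $(1+\pi)A$. Indeed, we may take $0<\phi\le\pi$. The terms with $t\le1/\phi$ contribute at most $A$. By summation by parts, the others contribute at most $A\phi/\sin(\phi/2)\le\pi A$.

Up to a permutation of rows, $F$ consists of $N$ copies of the circulant matrix with kernel $f(t+1)-f(t)$. This kernel is odd and vanishes at $0$ and $P$. On $1\le t<P$ it has constant sign, and its absolute value is decreasing and at most $\eta/t$. The eigenvalues of the circulant are sine sums of the above kind multiplied by a number of modulus 2. Hence $\|F\|\le9\eta\sqrt N$.

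The same argument applies to $1/f$, with the bound $\eta P^\eta/t\le e^3\eta/t$. It gives $\|G\|\le9e^3\eta\sqrt N$. Thus $\|F\|\|G\|\le81e^3\eta^2N\le1$.

We fill the dimension up to $n$ with equations $y_i=x_i$ and targets 1. Run through the stages forward and backward any number of times. During one pass of $2P$ steps, $\ln x_i$ has range $\eta\ln P=3\delta$ for each observer. So each of the $2PN$ stored observer values must change in every pass. This proves (a).

**Part (b).** Put $\eta=4\ln\rho/\ln P$ and $N=\lfloor1/(54\eta^2)\rfloor$. If $N=0$, then $\ln n/\ln\rho=O(1)$. In that case the claim holds for the unit cube, since each of $n$ arrivals must receive a positive rate.

Assume that $N\ge1$. Then $\eta\le1/2$ and $N=\Omega(1+(\ln n/\ln\rho)^2)$. For large $n$, we also have $2PN\le n/3$ and $\ln P\ge8$.

**Lemma 8.** *For $\eta\le1/2$ and every integer $s$,*

$$\sum_{t=1}^{2P}\left(\frac{f(t+s)}{f(t)}-1\right)\le18\eta^2|s|.$$

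**Proof:** We may assume that $s\neq0$. The substitution $t\mapsto1-s-t$ inverts the ratio. So the sum equals $\sum_t(\cosh(\eta\ln z_t)-1)$, where $z_t\ge1$ is the ratio of the larger of $h(t)$ and $h(t+s)$ to the smaller. Comparing power series, we get, for $z\ge1$,

$$\cosh(\eta\ln z)-1\le4\eta^2\left(\cosh\frac{\ln z}2-1\right)=4\eta^2\,\frac{(\sqrt z-1)^2}{2\sqrt z}\le4\eta^2\min\left\{\frac{\sqrt{z-1}}2,\ \frac{(z-1)^2}8\right\}.$$

If the smaller of $h(t)$ and $h(t+s)$ is $j$, then $z_t-1\le|s|/j$. Each $j$ occurs for at most four values of $t$. Therefore the sum is at most

$$16\eta^2\left(\sum_{j\le|s|}\frac12\sqrt{\frac{|s|}j}+\sum_{j>|s|}\frac{s^2}{8j^2}\right)\le18\eta^2|s|.\qquad∎$$

Let $q=\lfloor n/3\rfloor$. Besides the observers, there are $q$ *donors* and $q$ *newcomers*. For $k=0,\dots,q$, define a vector $p^k$ as follows.

- An observer of type $t$ has the value $f(k-t)$.
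- Each donor has the value $3q-k$.
- Newcomer $j$ has the value 1 if $j\le k$, and 0 otherwise.

Let $K$ be the set of nonnegative vectors dominated by a convex combination of $p^0,\dots,p^q$. The observers and donors arrive first, and then the newcomers arrive in order. Stage $k$ is the time when $k$ newcomers are present.

We claim that $p^k$ gives the proportionally fair rates at stage $k$. By concavity, it is enough to show that the sum of $p_i^l/p_i^k-1$ over the agents present is nonpositive for every $l$. By Lemma 8, this sum is at most

$$\frac{|l-k|}3+\frac{q(k-l)}{3q-k}-\max\{k-l,0\}.$$

Since $1/3\le q/(3q-k)\le1/2$, this is nonpositive both for $l\ge k$ and for $l<k$. The claim follows.

Now let $z$ be $\rho$-fair at some stage. Since $P^{-\eta}=\rho^{-4}$, every observer has $z_i\ge\rho^{-5}$. All the vectors $p^l$ have the same average over the observers. So the observer average of $z\in K$ is at most

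$$\frac1P\sum_{j=1}^Pj^{-\eta}\le\frac{P^{-\eta}}{1-\eta}\le\rho^{-4}e^{2\eta}\le\rho^{-3}.$$

If a fraction $\alpha$ of the observers have $z_i\ge1/\rho$, then $\alpha\rho^{-1}+(1-\alpha)\rho^{-5}\le\rho^{-3}$. This gives $\alpha\le1/(\rho^2+1)\le1/2$.

Thus at least $PN$ observers have $z_i<1/\rho$. Within the next $2P$ stages, each of them has the fair rate 1 at some time, so its rate must change. In total there are at least $PN\lfloor q/(2P)\rfloor=\Omega(nN)$ changes. This proves (b). ∎

## 5. Proof of Theorem 4

Put $\ell=\lceil\log_2n\rceil+1$, $\theta=\delta/(2\ell)$, and $\delta_j=\delta-j\theta$ for $j=0,\dots,\ell$. Let $B$ be an integer budget. At time $k$, the rule does the following.

1. It updates the index whose target has changed, if there is one.
2. For each $j\le\ell$ such that $2^j$ divides $k$, every active index whose distance $d_i$ from its stored pair exceeds $\delta_j$ files a *request of level $j$*, with deadline $k+2^j-1$.
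3. It updates the $B$ indices with the earliest deadlines, or all requesting indices if there are fewer.

An update cancels all requests of its index. If no deadline is missed, the requests of level 0 guarantee the required accuracy.

Suppose that the first missed deadline is $t$. Let $[a,t]$ be the longest interval such that, at the end of each of its steps, a request with deadline at most $t$ is pending. Put $T=t-a+1$. During this interval, item 3 makes $BT$ updates. Each serves a request which was filed in $[a,t]$ and has deadline at most $t$. The level $j$ of such a request satisfies $2^j\le T$.

For each of these updates, choose one such request. Let $k$ be its filing time, and let $s$ be the time at which the replaced pair was stored. The triples $(i,s,k)$ form a disjoint set of $BT$ jumps of size at least $\delta/2$ and weight at least 1. We count them, using $H(v^s,v^k)^2\le4(k-s)$.

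First suppose that $T\ge n$. At most $n\le T$ jumps have $s<a$, since these all contain the step from $a-1$ to $a$. By (3), the others number $O(T(1+\delta^{-2}\log^2n))$.

Next suppose that $T<n$. Choose $J\le\ell$ with $2T\le2^J<4T$. Let $c$ be the largest nonnegative multiple of $2^J$ with $c\le a-2^J$, or let $c=0$ if there is none. Then $t-c\le9T$. By (3), the jumps with $s\ge c$ again number $O(T(1+\delta^{-2}\log^2n))$.

Consider a jump with $s<c$. Its index filed no request of level $J$ at time $c$, because the deadline of that request would have been missed before time $a$. Hence $d_i(v^s,v^c)\le\delta_J$. If the chosen request has level $j$, it follows that

$$d_i(v^c,v^k)>(J-j)\theta,\qquad J-j\ge1.$$

Group these jumps according to the integer $p\ge0$ with $2^p\le J-j<2^{p+1}$. In one group, $c$ and all filing times are multiples of $2^{j_0}$, where $j_0=\max\{0,J-2^{p+1}\}$.

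Apply Lemma 6 to the targets at the multiples of $2^{j_0}$ in $[c,t]$, with $Q=q$ and $\lambda=4\cdot2^{j_0}$. Here $q\le9T/2^{j_0}$, so $\lambda q\le36T$ and $1+\log_2q=O(2^p)$. The triples $(i,c,k)$ have distinct indices and give $2^p\theta$-jumps. Therefore the group has $O(T/\theta^2)$ members.

There are $O(\log\log n)$ groups. In both cases we conclude that $BT=O(T(1+\delta^{-2}\log^2n\log\log n))$. This is impossible if $B$ is a sufficiently large constant multiple of $1+\delta^{-2}\log^2n\log\log n$. ∎

## 6. Computational complexity

We return to Steps 1–5 of Section 2. Let $\omega\in(2,3]$ be any number such that matrices of order $n$ can be inverted in $O(n^\omega)$ arithmetic operations.

**Theorem 9.** *Let $M$ be positive semi-definite, and fix $\beta\in(0,0.01]$. Let a feasible $(x^0,y^0)>0$ be given, and let an elementary sequence of $m$ changes in $[1,4]^n$ start at $v^0=X_0y^0$. Take $\delta=0.01\,n^{-(3-\omega)/6}$. After each change, the algorithm holds a feasible $(x,y)>0$ with $\|Xy-v\|\le\beta$ for the current target $v$. It uses*

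$$O\left(n^\omega+m\,n^{1+\omega/3}\log^2n\right)$$

*exact arithmetic operations, where the constant depends on $\beta$ and $\omega$.*

By Lemma 5, every component of this point is within a factor $e^{2\beta}$ of the center. With ordinary matrix inversion, the amortized cost is $O(n^2\log^2n)$, in place of $O(n^{2.5})$ per step in [15]. With $\omega=2.372$ from [1], it is $O(n^{1.8})$, which is less than the cost of one multiplication by a dense $M$. The bound $9/4$ for the matrix multiplication exponent in the preprint [16] gives $n^{7/4+o(1)}$.

Let $q=O(m)$ be the number of iterations after the changes are split, and put $u^k=X_ky^k$.

**Lemma 10.** *Every iterate is feasible and positive, and $\|u^k-v^k\|\le\beta$. If step $k$ is full, then $\|u^{k+1}-v^{k+1}\|\le\beta/10$.*

**Proof:** We use induction on $k$. Feasibility is preserved by (2), and $\|r^k\|\le\|g^k\|\le2\beta$. Each stored pair comes from an iterate, so $w_i=\bar x_i\bar y_i\in[0.99,4.01]$. Put $\xi_i=\Delta x_i/\bar x_i$ and $\zeta_i=\Delta y_i/\bar y_i$. From (2) and $\Delta x^t\Delta y\ge0$,

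$$\sum_iw_i(\xi_i^2+\zeta_i^2)\le\sum_i(r_i^k)^2/w_i\le4.05\beta^2.$$

Thus $|\xi_i|,|\zeta_i|\le3\beta<e^{-\delta}$, and the new point is positive. Moreover,

$$u_i^{k+1}-u_i^k-r_i^k=(y_i^k-\bar y_i)\Delta x_i+(x_i^k-\bar x_i)\Delta y_i+\Delta x_i\Delta y_i.$$

The right side has absolute value at most $(e^\delta-1)w_i(|\xi_i|+|\zeta_i|)+w_i|\xi_i\zeta_i|$. As a vector, it therefore has norm at most $6\delta\beta+2.1\beta^2\le\beta/10$. Hence $\|u^{k+1}-v^{k+1}\|\le\|g^k-r^k\|+\beta/10$, and both claims follow from Step 4. ∎

The iterate $(x^k,y^k)$ is the exact center of $u^k$. For $k<l$, we have $\|v^k-v^l\|^2\le3\|v^k-v^l\|_1\le3\beta(l-k)$. With Lemma 10, this gives

$$H(u^k,u^l)^2\le\|u^k-u^l\|^2\le\left(2\beta+\sqrt{3\beta(l-k)}\right)^2\le l-k. \tag{6}$$

The updates in Step 2 form a disjoint set of $\delta$-jumps of $u^0,\dots,u^q$. So (3) yields

$$\sum_k|J^k|=O(q\,\delta^{-2}\log^2n). \tag{7}$$

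**Lemma 11.** *The number of full steps is at most $1+O(q\,\delta^2\log^2n)$.*

**Proof:** Let $k<l$ be consecutive full steps, and let $i\notin J^l$. Then $g_i^l=v_i^l-u_i^l$. Let $(\bar x_i,\bar y_i)$ be the pair stored at iteration $l$, and put $\pi_i^j=(x_i^j-\bar x_i)(y_i^j-\bar y_i)$. Then

$$u_i^j=(\bar y_ix_i^j+\bar x_iy_i^j)-\bar x_i\bar y_i+\pi_i^j.$$

While this pair is stored, (2) shows that step $j$ increases the expression in parentheses by exactly $r_i^j$. We distinguish two cases.

Suppose that $i\notin J^j$ for all $k<j<l$. Then $u_i^l-u_i^{k+1}=\pi_i^l-\pi_i^{k+1}$ and $v_i^l=v_i^{k+1}$. The $i$-th components of both iterates are within a factor $e^\delta$ of the stored pair. Hence

$$|g_i^l|\le|u_i^{k+1}-v_i^{k+1}|+9\delta\,d_i(u^{k+1},u^l).$$

Otherwise, let $j$ be the last iteration with $k<j<l$ and $i\in J^j$. Then $r_i^j=v_i^l-u_i^j$, and the $i$-th right-hand side is zero at all steps strictly between $j$ and $l$. Hence $|g_i^l|=|\pi_i^l-\pi_i^j|\le9\delta^2$.

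Step $l$ is full, so the part of $g^l$ outside $J^l$ has norm greater than $\beta/2$. By Lemmas 5 and 10 and by (6),

$$\frac\beta2<\frac\beta{10}+19\,\delta\sqrt{l-k}+9\delta^2\Big(\sum_{k<j<l}|J^j|\Big)^{1/2}.$$

It follows that $\delta^2(l-k)+\delta^4\sum_{k<j<l}|J^j|=\Omega(\beta^2)$. We sum this over all pairs of consecutive full steps and apply (7). ∎

It remains to solve (2). With $D=\bar X^{-1}\bar Y$, the solution is

$$\Delta x=(M+D)^{-1}\bar X^{-1}r^k,\qquad \Delta y=\bar X^{-1}(r^k-\bar Y\Delta x).$$

We use the familiar delayed form of the Woodbury formula, as in [2, 19]. Keep an explicit inverse $Z=(M+D_0)^{-1}$ and a list of at most $\kappa=\lceil n^{\omega/3}\rceil$ later updates. Write $D=D_0+E\Gamma E^t$, where the columns of $E$ are unit vectors, possibly repeated, and $\Gamma$ is diagonal. Then

$$(M+D)^{-1}=Z-ZE\,(I+\Gamma E^tZE)^{-1}\,\Gamma E^tZ.$$

The small matrix $I+\Gamma E^tZE$ is nonsingular, since its determinant is $\det(M+D)/\det(M+D_0)$ and both diagonals are positive. One update adds a row and a column to it, so its inverse can be maintained in $O(\kappa^2)$ operations. If the updates of an iteration would make the list longer than $\kappa$, we invert $M+D$ afresh and empty the list.

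A partial step now costs $O(n(\kappa+|J^k|))$, and a full step costs $O(n^2)$. By (7), the total $S=\sum_k|J^k|$ is $O(q\,n^{1-\omega/3}\log^2n)$. By Lemma 11, the whole computation costs

$$O\left(n^\omega+\frac S\kappa\,n^\omega+S\kappa^2+Sn+qn\kappa+q\,n^2\delta^2\log^2n\right).$$

Every term after the first is $O(q\,n^{1+\omega/3}\log^2n)$. This proves Theorem 9. ∎

## 7. Conclusions

We have bounded the weighted number of updates along any sequence of targets by $O(1+\delta^{-2}\log^2n)$ times the $\ell_1$-length of the sequence, for every tolerance $\delta\ge1/n$. The proof compares centers at all time scales and uses only monotonicity. For elementary sequences, the resulting count is optimal within the ranges of Theorem 3, both for linear complementarity problems and for proportionally fair rates.

The results have three limits. In the allocation problem we count changes of rates, which are the physical disruptions when a rate determines the resources used, as in a network with fixed routes. Theorem 4 exceeds the lower bound by a factor $\log\log n$, and we do not know whether this factor is necessary. Theorem 9 concerns positive targets in a fixed range and exact arithmetic; it does not cover arrivals and departures, and it does not speed up the solution of a single complementarity problem.
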